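# Test-time training beats in-context learning at every fixed depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time training (TTT) adapts a model to each prompt by gradient steps, whereas in-context learning (ICL) uses one frozen forward pass. For nonlinear tasks, existing theory compares upper bounds for the two. It leaves open whether a deeper or wider frozen transformer would do as well as TTT. We study Gaussian single-index tasks with intrinsic dimension $r$ and generative exponent $k\ge2$, and show that the context length needed at depth $L$ is $r^{k/2+e^{-\Theta(L)}}$. The lower bound covers all networks with smooth gates and polynomially bounded weights whose activations have moderate moments on the task distribution. This includes multi-layer softmax transformers of any polynomial width that satisfy the moment condition. With a shorter context, such a network is asymptotically no better than a constant predictor. In contrast, a rank-one adapter trained for $O(\log r)$ steps needs only $\tilde O(r^{k/2})$ examples. For polynomial link functions, the separation occurs exactly when the link is even.

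## 1 Introduction

A pretrained transformer can use the examples in its prompt in two ways. It can read them with its weights fixed, which is in-context learning. It can also train on them before answering, which is test-time training (Sun et al., 2020; Akyürek et al., 2025). The second option costs more, so it matters whether it is ever necessary.

Kuwataka and Suzuki (2025) took up this question for single-index models. They proved a risk bound for a single-layer transformer with TTT and compared it with the ICL bound of Nishikawa et al. (2025). A comparison of two upper bounds cannot show that ICL fails. Indeed, in their in-distribution experiment a frozen two-layer GPT-2 did about as well as TTT. This leads to our first question:

> *Is there a context length at which test-time training succeeds and frozen transformers of every fixed depth fail?*

Frozen layers can simulate optimization steps, so any such gap should shrink with depth. This leads to our second question:

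> *How does the context length required by a frozen model depend on its depth?*

### 1.1 Our contribution

Each label depends on a Gaussian input $x$ only through $\langle\beta,x\rangle$. The vector $\beta$ is drawn afresh for each prompt from an $r$-dimensional subspace.

**Theorem 1.1 (Informal).** *Let the generative exponent be $k\ge2$. Among smooth depth-$L$ networks with polynomial weights and moderate activations, the context length needed to learn $\langle\beta,x\rangle^2$ in context is*
$$N=r^{k/2+e^{-\Theta(L)}}.$$
*Below this length, no neuron is sensitive to the direction $\beta$. Test-time training recovers $\pm\beta$ from $\tilde O(r^{k/2})$ examples.*

- **A separation for deep nonlinear transformers.** The lower bound allows full self-attention, MLPs and normalization. It holds however the model was pretrained, and it uses no complexity-theoretic conjecture.
- **The dependence on depth.** The excess exponent over $k/2$ decays exponentially in $L$, and no faster.
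- **A dichotomy for polynomial links.** In the model of Kuwataka and Suzuki, fixed-depth networks of this class can learn from $\tilde O(r)$ examples if and only if the link is not even.

The lower bound is the new result. The upper bounds adapt known spectral methods, and we prove them to show that the lower bound has the right form.

### 1.2 Related works

**In-context learning and test-time training.** Oko et al. (2024) and Nishikawa et al. (2025) give ICL guarantees for single-index models. Gu et al. (2026) compare two single-layer architectures for links with a nonzero linear component. Gozeten et al. (2025) analyze TTT for linear transformers, and Wakayama (2026) studies it in a kernel regime. These works treat specific architectures or linearized models.

**Lower bounds for transformers and circuits.** Lower bounds for multi-layer transformers often rest on conjectures (Merrill and Sabharwal, 2023; Sanford et al., 2024). Chen et al. (2024) prove an unconditional bound for decoders of limited width on a composition task. Rossman (2008) treats constant-depth Boolean circuits on random graphs. Limaye et al. (2021) treat constant-depth algebraic circuits for iterated matrix multiplication. Our argument resembles theirs in that a complexity measure deteriorates by a controlled amount at each layer. Our gates are not polynomials, and our task only asks for an approximation on average.

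**Computational limits of single-index learning.** Damian et al. (2024) identify $r^{k/2}$ as the threshold for low-degree polynomials and attain it with a partial-trace algorithm. Dudeja and Hsu (2024) and Kacham and Woodruff (2023) bound the number of passes or rounds in related problems, under limits on memory or measurements. Our networks may store the whole prompt many times over. Our proof borrows ideas from the cumulant expansions of Schramm and Wein (2022) and from diagrammatic power counting in random matrix theory (Erdős et al., 2013).

## 2 Preliminaries and problem settings

**Notations.** We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For arrays, $|\cdot|_1$ and $|\cdot|_2=|\cdot|$ are the entrywise $\ell_1$ and $\ell_2$ norms. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The Hermite polynomials are $\mathrm{He}_n$. Limits are taken as $r\to\infty$, and $\tilde O$ hides powers of $\log r$.

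### 2.1 In-context learning and test-time training

A prompt consists of examples $(x_1,y_1),\dots,(x_N,y_N)$ and a query $x_0$, whose label $y_0$ is hidden. The risk of a prediction $f$ is $\mathcal R(f)=\mathbb E|f-y_0|$. Pretraining is independent of the test prompt, so we treat pretrained weights as fixed.

### 2.2 Single index model

The inputs are independent standard Gaussian vectors. The vector $\beta$ is uniform on the unit sphere of an $r$-dimensional subspace. Given $z_j=\langle\beta,x_j\rangle$, the labels are drawn independently from a law $P(\cdot\mid z_j)$. The learner may know both $P$ and the subspace.

We identify the subspace with $\mathbb R^r$, and from now on $x_j\in\mathbb R^r$. The *side information* $\mathcal Y$ consists of $y_1,\dots,y_N$, the input components outside the subspace, and any internal randomness.

The *generative exponent* (Damian et al., 2024) is
$$k=\min\{n\ge1:\ \mathbb E[\mathrm{He}_n(z)\mid y]\not\equiv0\}.$$
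Thus the first $k-1$ moments of $z$ given $y$ are those of a standard Gaussian.

### 2.3 Student model

Fix $A\ge1$ and constants $C_0,C_1,\dots$. A *gate* is a smooth function $g:\mathbb R^n\to\mathbb R$, with $n\le r^A$, such that
$$\sum_{i_1,\dots,i_m}|\partial_{i_1}\cdots\partial_{i_m}g(t)|\le C_m\big(1+\max_i|t_i|\big)^{C_m}\qquad\text{for all }m\ge0.\tag{1}$$

**Definition 2.1.** A *network of depth $L$* is a finite collection of nodes of depths $0,\dots,L$. A node of depth $0$ is a coordinate of some $x_j$, or a function of $\mathcal Y$ with finite moments. A node of depth $\ell\ge1$ has the form
$$v=\sum_i w_i\,g_i(\text{nodes of depth}<\ell),\qquad \sum_i|w_i|\le r^A,$$
where the $g_i$ are gates. The network is *$q$-moderate* if $\mathbb E|u|^q\le r$ for every node $u$. A sequence of networks is *moderate* if, for each $q$, it is $q$-moderate for all large $r$.

For suitable $C_m$, the gates include monomials of bounded degree, GELU, SiLU and tanh. They also include every softmax coordinate $p_j$. Indeed, $\partial_ip_j=p_j(\delta_{ij}-p_i)$, so by induction the left side of (1) is at most $2^mm!$. Normalization with a fixed $\epsilon>0$ uses products and a smooth extension of $(\epsilon+t)^{-1/2}$ from $t\ge0$.

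Hence a transformer with $L'$ blocks built from these operations, of polynomial width and weights, is a network of depth $O(L')$. Masks and positional encodings are arbitrary.

**Remark 2.2.** Moderation concerns only the task distribution. It holds, for example, when all activations and attention logits have polylogarithmic moments. Weights may still be polynomially large, as they must be to amplify a weak signal. A polynomially large quantity that enters only monomials can be rescaled at the price of a larger $A$. What moderation excludes is feeding polynomially large values into a nonlinearity, which would allow the simulation of arbitrary threshold circuits.

### 2.4 Training algorithm

We use a version of the partial-trace method (Hopkins et al., 2016; Damian et al., 2024). Choose a bounded function $T$ with $\mathbb ET(y)=0$ and $\mathbb E[T(y)z^k]=1$. A centered and rescaled sign of $\mathbb E[\mathrm{He}_k(z)\mid y]$ has these properties. Put $s_j=(|x_j|^2-r)/\sqrt r$ and define example weights as follows.

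- If $k=2p+2$, let $\psi_j=N^{-1}r^{p/2}T(y_j)s_j^p$.
- If $k=2p+3$, let $n=\lfloor N/2\rfloor$ and $\pi=n^{-1}r^{(p+1)/2}\sum_{j=1}^nT(y_j)s_j^{p+1}x_j$. Let $\psi_j=n^{-1}r^{p/2}T(y_j)s_j^p\langle\pi,x_j\rangle$ for $n<j\le2n$, and $\psi_j=0$ otherwise.

**Algorithm 1 (Test-time training of a rank-one adapter $uu^\top$).**

1. Draw $u\sim\mathcal N(0,I_r)$.
2. Take $\lceil\log r\rceil$ gradient steps of size one on $\frac12|u|^2-\frac12\sum_j\psi_j\,x_j^\top uu^\top x_j$.
3. Output $\hat u=u/|u|$.

## 3 Background

For polynomial links, Nishikawa et al. (2025) obtain ICL from $\tilde O(r^{3k/2})$ examples. Kuwataka and Suzuki (2025) obtain TTT from $\tilde O(r^{k+2})$ examples, and also let the link vary between tasks.

The low-degree lower bound of Damian et al. (2024) cannot separate the two paradigms. It applies below $r^{k/2}$, where TTT is also expected to fail. A separation must hold above $r^{k/2}$, where the problem is computationally easy. At $N=r^{k/2+\delta}$, a polynomial of degree $O(1/\delta)$ already solves it. Approximating a general smooth gate to inverse-polynomial accuracy takes unbounded degree. So it is not enough to approximate the network by a polynomial and count its degree.

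## 4 Main result

**Theorem 1.1 (Formal).** *Let $k\ge2$, and put $\delta_L=\big(12k(A+k+1)\big)^{-2L-4}$.*

**(a)** *There are $q$ and $r_0$, depending only on $k,L,A$ and $(C_m)$, with the following property. If $r\ge r_0$ and $N\le r^{k/2+\delta_L}$, then every node $f$ of every $q$-moderate network of depth $L$ satisfies*
$$\mathbb E\sum_{j=0}^N\langle\beta,\nabla_{x_j}f\rangle^2\le r^{-2/5}.\tag{2}$$
*Consequently, for every integrable function $\xi$ of $(z_0,y_0)$,*
$$\mathbb E|f-\xi|\ge\inf_{c\in\mathbb R}\mathbb E|c-\xi|-r^{-1/5}.\tag{3}$$

**(b)** *Let $L\ge7$ and $N\ge r^{k/2+3^{7-L}}$. For every fixed polynomial $Q$, there is a moderate sequence of depth-$L$ networks, with monomial gates and $A=k+2$, whose outputs satisfy $\mathbb E|f-Q(z_0^2)|\to0$.*

**(c)** *There is $C=C(k)$ such that, with $N=\lceil r^{k/2}\log^Cr\rceil$, Algorithm 1 satisfies $\min_\pm|\hat u\pm\beta|\to0$ in probability.*

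We next specialize to the labels used by Kuwataka and Suzuki.

**Corollary 4.1.** *Let $y=\sigma_*(z)+\zeta$, where $\sigma_*$ is a known nonconstant polynomial and $\zeta$ is uniform on $\{\pm\tau\}$. Let $\mathcal R_0=\min_c\mathbb E|y-c|$. Then $\mathcal R_0>\tau$, and the following hold.*

1. *If $\sigma_*$ is not even, a moderate sequence of depth-3 networks has risk $\tau+o(1)$ with $N=\tilde O(r)$.*
2. *If $\sigma_*$ is even, TTT has risk $\tau+o(1)$ with $N=\tilde O(r)$. Every moderate sequence of fixed depth has risk at least $\mathcal R_0-o(1)$ whenever $N\le r^{1+o(1)}$.*

The proofs are in Appendices E and F. We note three consequences.

**(i) Width and pretraining do not close the gap.** Part (a) holds for all weights, and the network may know the link and the subspace. The separation needs no distribution shift.

**(ii) Depth acts exponentially.** For fixed $A\ge k+2$, the best excess exponent lies between $\delta_L$ and $3^{7-L}$. A few layers can therefore make the gap small, although no fixed number removes it.

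**(iii) TTT needs a growing number of steps.** Unrolling boundedly many gradient steps on a network of bounded depth gives another network of bounded depth. Part (a) applies to it whenever the unrolled computation is moderate.

### 4.1 Proof sketch

We show by induction on depth that derivatives along $\beta$ are small. The difficulty is that each layer can multiply a derivative by $r^A$.

**Directions orthogonal to $\beta$.** The data are Gaussian in these directions. The factor $r^A$ is the same for derivatives of every order, so interpolating with the moment bound on the node removes it.

**The direction $\beta$.** Rotational symmetry trades a derivative along $\beta$ for an orthogonal one, plus corrections involving further examples. A new example costs a factor $\sqrt N\approx r^{k/4}$. Moment matching forces it to carry at least $k$ derivatives, each worth $r^{-1/4}$. Repeating the trade produces a series of diagrams. Above the threshold $r^{k/2}$, these estimates grow slowly with the size of the diagram.

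**Long diagrams.** Here we use the depth. The chain rule distributes a diagram among nodes of earlier layers. If it cuts the diagram in many places, each cut gains a power of $r$. If it makes few cuts, the pieces are long and are small by induction. So at depth $L$, a long diagram gains a factor $r^{-e^{-O(L)}}$ per example. This outweighs the growth and lets us truncate the series.

## 5 Conclusion

Smooth frozen networks with moderate activations need a polynomially longer context than TTT whenever the generative exponent is at least two. The excess exponent is $e^{-\Theta(L)}$ at depth $L$.

**Future work and limitation.** (i) The lower bound does not cover hard attention, polynomially large logits, or hidden ReLU layers. (ii) The depth is fixed as $r\to\infty$, and we do not determine the constant in $\Theta(L)$. We expect depth $\Theta(\log\log r)$ to be necessary at $N=\tilde O(r^{k/2})$, but do not prove it. (iii) Our upper bounds use the label law, and part (b) is a construction with no pretraining guarantee.

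## Appendix A. Definition of stochastic domination

Suppose that no choice of $q$ and $r_0$ gives (2). Then for every $n$ there is an $n$-moderate counterexample with $r\ge n$, and these counterexamples form a moderate sequence. So it suffices to prove (2), for large $r$, along an arbitrary moderate sequence. We fix one, with $N\le r^{k/2+\delta_L}$, throughout Appendices A–E.

**Definition A.1.** Write $\xi\prec b$ if, for all $q\ge1$ and $\varepsilon>0$, we have $\|\xi\|_q\le r^\varepsilon b$ for all large $r$. Such bounds are uniform over nodes, tokens and coordinates. Orders of differentiation are held fixed.

Every node satisfies $u\prec1$. By Hölder's inequality, $\prec$ respects products of boundedly many factors. By taking $q$ large, it also respects maxima over polynomially many variables.

We use the constants
$$B=A+k+1,\qquad\theta=\frac1{12kB},\qquad\kappa=\theta^{L+1},\qquad\gamma=\frac{\kappa}{4k},\qquad\delta=\delta_L=\theta^{2L+4}.$$
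They satisfy $\gamma\le1/32$, $\delta\le\kappa/2$ and $\delta\le\gamma^2/B$. Put $R=r^{k/4+\delta/2}$. Then $\sqrt{N+1}\le2R$ and $r^{1/2}\le R\le r^B$.

**The task frame.** Let $X$ have rows $x_0^\top,\dots,x_N^\top$. Let $U$ be the orthogonal matrix whose first row is $\beta^\top$ and whose other rows are, given $(X,\beta,\mathcal Y)$, a uniformly random orthonormal basis of $\beta^\perp$. Put $Z=XU^\top$, so that $Z_{i1}=z_i$. The model has the following properties.

- $U$ is Haar distributed and independent of $(Z,\mathcal Y)$.
- The entries $Z_{ia}$ with $a\ge2$ are independent standard Gaussians, independent of $(z_0,\dots,z_N,\mathcal Y)$.
- Given $\mathcal Y$, the variables $z_0,\dots,z_N$ are independent, and their first $k-1$ moments are Gaussian.

We regard nodes as functions of $Z$ through $X=ZU$, with $U$ and $\mathcal Y$ fixed, and write $\partial_{ia}=\partial/\partial Z_{ia}$. For each $r$, all derivatives grow at most polynomially in the depth-0 nodes. This justifies the integrations by parts and the differentiations of expectations below.

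## Appendix B. Gradient calculation

**Lemma B.1 (Chain rule).** *Let $v$ have depth $\ell\ge1$. Consider an array of partial derivatives of order $m\ge1$, and a norm on such arrays. Suppose that, for every partition of the $m$ differentiations into nonempty blocks $S_l$ and all nodes $u_l$ of depth less than $\ell$, the array $\prod_l\partial_{S_l}u_l$ has norm $\prec b$. Then the array of derivatives of $v$ has norm $\prec r^Ab$.*

*Proof.* By Faà di Bruno's formula, the array for one gate is a linear combination of polynomially many such products. The coefficients are partial derivatives of the gate. By (1), their absolute sum is $\prec1$. So the array for one gate has norm $\prec b$. Minkowski's inequality and $\sum_i|w_i|\le r^A$ finish the proof. ∎

Let $\nabla_\perp^m u$ be the tensor of all $m$-th derivatives of $u$ in the variables $Z_{ia}$ with $a\ge2$.

**Lemma B.2.** *Every node $v$ satisfies $|\nabla_\perp^mv|_2\prec1$ for every $m\ge0$.*

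*Proof.* This is clear at depth 0. By induction on depth and Lemma B.1, we may assume that $|\nabla_\perp^mv|_2\prec r^A$ for all $m$.

Condition on $(z_0,\dots,z_N,\mathcal Y,U)$. Let $P_t=e^{-t\mathsf N}$ be the Ornstein–Uhlenbeck semigroup in the remaining variables. For $q\ge2$ we use three standard facts, all with dimension-free constants.

- Meyer's inequalities state that $\|(1+\mathsf N)^{m/2}f\|_q$ is equivalent to $\sum_{i\le m}\||\nabla^if|_2\|_q$ (Nualart, 2006, Theorem 1.5.1).
- Mehler's formula and Bessel's inequality give $|\nabla^mP_tf|_2^2\le m!\,(e^{2t}-1)^{-m}P_t(f^2)$.
- Contractivity of $P_t$ gives $\|(1-P_t)f\|_q\le t\|\mathsf Nf\|_q$.

Write $v=[v-(1-P_t)^Dv]+(1-P_t)^Dv$. The bracket is a linear combination of $P_tv,\dots,P_{Dt}v$, so the second fact applies to it. The first and third facts apply to the last term. Thus
$$\big\||\nabla_\perp^mv|_2\big\|_q\le C_{m,q,D}\Big(t^{-m/2}\|v\|_q+t^D\sum_{i\le m+2D}\big\||\nabla_\perp^iv|_2\big\|_q\Big).$$
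Integrating $q$-th powers removes the conditioning. Take $t=r^{-\varepsilon}$ and $D\ge A/\varepsilon$. The right side is then at most $r^{\varepsilon m/2+o(1)}$, and $\varepsilon>0$ is arbitrary. ∎

**Definition B.3.** A *diagram* $\Gamma$ is a finite set of *slots*, partitioned into *vertices*. Each slot is either a *signal* slot or a *noise* slot. Some disjoint pairs of noise slots are *edges*. Two slots are adjacent if they share a vertex or an edge. Let $m$ be the number of slots and $V$ the number of vertices, and put
$$w=\frac{m+\#\{\text{noise slots in no edge}\}}4,\qquad h=\#\{\text{connected components}\}+\sum_{\text{vertices }p}(|p|-k)_+.$$

A diagram specifies derivatives as follows. Give each signal slot the coordinate $1$. Give the noise slots coordinates in $\{2,\dots,r\}$, so that two of them agree exactly when they form an edge. For an assignment $j$ of a token in $\{0,\dots,N\}$ to each vertex, let $\partial_{\Gamma,j}$ be the product over slots of $\partial_{\text{token},\text{coordinate}}$. We write $\partial_\Gamma u$ for the array $(\partial_{\Gamma,j}u)_j$. All bounds are uniform in the choice of coordinates.

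**Lemma B.4.** *If $\Gamma$ has no signal slots, then every node satisfies $|\partial_\Gamma v|_2\prec r^{-w}$.*

*Proof.* Let $H$ be a Hilbert-valued form of degree $\mu\in\{1,2\}$ on $\mathbb R^n$, and let $G$ be a standard Gaussian vector. For $\mu=1$ we have $\mathbb E|H[G]|^2=|H|_2^2$. For $\mu=2$ we have
$$\mathbb E|H[G,G]|^2\le|\mathrm{tr}\,H|^2+2|H|_2^2\le(n+2)|H|_2^2.$$
Gaussian hypercontractivity extends these bounds to all moments. Since $e=G/|G|$ is independent of $|G|$, in both cases $\||H[e^{\otimes\mu}]|\|_q\le C_qn^{-1/2}|H|_2$.

Now condition on $(X,\beta,\mathcal Y)$. Take the $m$-th derivative tensor of $v$ restricted to $\beta^\perp$, whose norm is $|\nabla^m_\perp v|_2$. The array $\partial_\Gamma v$ is a subarray of its contraction with $2w$ distinct rows of $U$, each used once or twice. Reveal these rows one at a time. Each is uniform on the sphere of a subspace of dimension at least $r-m$, so each contributes a factor $C_qr^{-1/2}$. Lemma B.2 completes the proof. ∎

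## Appendix C. Decay of long diagrams

For each token $i$, let $z_i'$ be a copy of $z_i$ that is, given $\mathcal Y$, independent of everything else. Write $\sup^{(i)}$ for the supremum as $Z_{i1}$ ranges over the segment between $z_i$ and $z_i'$, with all other variables fixed. Put
$$\rho(\Gamma)=R^Vr^{-w+\gamma m}.$$
The induction concerns three properties of a function $u$:
$$\begin{aligned}
&\text{(I)}&&|\partial_\Gamma u|_2\prec r^{-w+\gamma m}&&\text{for all nonempty }\Gamma;\\
&\text{(II}_c\text{)}&&|\partial_\Gamma u|_1\prec\rho(\Gamma)\,r^{Bh-cV}&&\text{for all nonempty }\Gamma;\\
&\text{(III)}&&{\sup}^{(i)}|\partial_{\Gamma,j}u|\prec r^{-m/8}&&\text{for all }i,j\text{ and all }\Gamma,\text{ including the empty one}.
\end{aligned}$$

Partition the slots of $\Gamma$ into nonempty blocks. Each block inherits a diagram $\Gamma_l$, by intersecting the vertices with the block and keeping the edges inside it. Let $t$ be the number of vertices that meet several blocks. Let $e$ be the number of edges that join different blocks. Then
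$$\sum_lw(\Gamma_l)=w+e/2.$$

Given functions $u_l$, define the array $\Pi_j=\prod_l\partial_{\Gamma_l,j}u_l$. The coordinates may be chosen separately in each block. We claim that
$$|\Pi|_1\le(2R)^{V-t}\prod_l|\partial_{\Gamma_l}u_l|_2.\tag{4}$$
To see this, sum over the token of one vertex at a time. If the vertex occurs in at least two factors, use $\sum_i\prod_l|a_l(i)|\le\prod_l|a_l|_2$. If it occurs in one, use Cauchy–Schwarz, which costs $\sqrt{N+1}\le2R$.

**Lemma C.1.** *If every $u_l$ satisfies* (I) *and* (II$_c$), *with $c>0$, then*
$$|\Pi|_1\prec\rho(\Gamma)\,r^{h/8-\theta cV}.$$

*Proof.* By (4), (I) and $R\ge r^{1/2}$,
$$|\Pi|_1\prec\rho(\Gamma)\,r^{-(t+e)/2}.\tag{5}$$

For a second bound, put $t'=\sum_lV(\Gamma_l)-V$. A split vertex $p$ contributes at most $|p|\le k+(|p|-k)_+$ to $t'$, so $t'\le kt+h$. Splitting vertices and cutting edges creates at most $t'+e$ new components, and does not increase $\sum_p(|p|-k)_+$. Hence $\sum_lh(\Gamma_l)\le h+t'+e$.

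Using $|\Pi|_1\le\prod_l|\partial_{\Gamma_l}u_l|_1$, property (II$_c$) and $R\le r^B$, we get
$$|\Pi|_1\prec\rho(\Gamma)R^{t'}r^{B(h+t'+e)-cV}\le\rho(\Gamma)\,r^{3Bh+2kB(t+e)-cV}.\tag{6}$$

Take the geometric mean of (5) and (6) with weights $1-\theta$ and $\theta$. The coefficient of $t+e$ is $\frac16-\frac{1-\theta}2<0$. The coefficient of $h$ is $\frac1{4k}\le\frac18$. ∎

## Appendix D. Derivatives along the feature vector

This appendix proves the step that removes the factor $r^A$.

**Lemma D.1.** *Let $v$ be a node. Suppose that $r^{-A}v$ satisfies* (I) *and* (II$_{\theta^L}$), *and satisfies* (III) *for nonempty diagrams. Then $v$ satisfies* (I).

*Proof.* Fix a nonempty diagram $\Gamma$ and an integer $q\ge1$. Put $m_0=2q\,m(\Gamma)$ and $w_0=2q\,w(\Gamma)$. We must show that
$$\mathbb E|\partial_\Gamma v|_2^{2q}\prec r^{-w_0+\gamma m_0}.\tag{7}$$

**Step 1: terms.** A *term* is a number of the form
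$$\mathcal T=\sum_{j\text{ injective}}\mathbb E[\omega_jF_j],\qquad F_j=\prod_{l=1}^{2q}\partial_{\Delta_l,j}v.$$
Here $\Delta$ is a diagram partitioned into nonempty blocks $\Delta_1,\dots,\Delta_{2q}$. The weight $\omega_j$ is a polynomial, not depending on $r$, in the variables $z_{j(p)}$ and finitely many conditional moments $\mathbb E[z_{j(p)}^n\mid\mathcal Y]$, where $p$ ranges over the vertices. By Jensen's inequality, $\max_j|\omega_j|\prec1$.

Expand the left side of (7) and group the token indices by their pattern of coincidences. This writes it as a bounded sum of *initial terms*. Each has $m_0$ slots and $w(\Delta)=w_0$. Because the factors come in squares, each of its vertices meets at least two blocks.

**Step 2: removing a signal slot.** Suppose that a term $\mathcal T$ has a signal slot $s$. We claim that, up to an error $\prec r^{-w_0}$, it is a bounded linear combination of new terms. In each new term, $s$ has become a noise slot and is joined by a new edge to one of the following:

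1. another signal slot, which also becomes a noise slot;
2. a new noise slot at an existing vertex, which may also receive one new signal slot;
3. a new noise slot at a new vertex, which also receives at least $k-1$ new signal slots.

The new slots may lie in any of the blocks.

Choose a coordinate $b\ge2$ that is not used in $\mathcal T$. Let $F_j^b$ be $F_j$ with the coordinate of $s$ changed from $1$ to $b$. Let $O_\alpha$ be the rotation by angle $\alpha$ in the plane of coordinates $1$ and $b$. Since $U$ is Haar and independent of $(Z,\mathcal Y)$, replacing $U$ by $O_\alpha U$ leaves $\mathbb E[\omega_jF_j^b]$ unchanged. Under this replacement, the derivative of $v$ at $\alpha=0$ is $\Omega v$, where
$$\Omega=\sum_{i=0}^N(Z_{i1}\partial_{ib}-Z_{ib}\partial_{i1}).$$
The operator $\Omega$ obeys the product rule. It commutes with $\partial_{ia}$ for $a\notin\{1,b\}$, and
$$\partial_{ib}\Omega=\Omega\partial_{ib}-\partial_{i1},\qquad\partial_{i1}\Omega=\Omega\partial_{i1}+\partial_{ib}.$$
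Differentiating $\mathbb E[\omega_jF_j^b]$ at $\alpha=0$ and summing over $j$ therefore gives
$$\mathcal T=(\text{terms of type 1})+\sum_j\mathbb E[\omega_j\,\Omega F_j^b].$$
Gaussian integration by parts in $Z_{ib}$ gives
$$\mathbb E[\omega_j\,\Omega F_j^b]=\sum_{i=0}^N\mathbb E\big[\omega_j(z_i-\partial_{i1})\partial_{ib}F_j^b\big].\tag{8}$$
By the product rule, the tokens $i$ in the range of $j$ contribute terms of type 2.

Now let $i$ lie outside the range of $j$. Let $\varphi$ be $\partial_{ib}F_j^b$ viewed as a function of $Z_{i1}$. Neither $\omega_j$ nor the function $\varphi$ involves the value $z_i$. So the $i$-th summand of (8) equals $\mathbb E[\omega_j(z_i'\varphi(z_i')-\varphi'(z_i'))]$. Taylor-expand around $z_i$ and average over $z_i'$. For any $D\ge k$, the summand becomes
$$\sum_{n=0}^D\mathbb E\big[\omega_j\,\chi_{i,n}\,\varphi^{(n)}(z_i)\big]+\mathrm{Rem},$$
where
$$\chi_{i,n}=\frac1{n!}\,\mathbb E\big[z_i'(z_i'-z_i)^n-n(z_i'-z_i)^{n-1}\,\big|\,z_i,\mathcal Y\big].$$

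For $n\le k-2$, the weight $\chi_{i,n}$ involves only the first $k-1$ conditional moments of $z_i'$. These are Gaussian, so $\chi_{i,n}=0$ by Stein's identity. The indices $n\ge k-1$ give terms of type 3.

The remainder satisfies
$$|\mathrm{Rem}|\le C\,\mathbb E\Big[|\omega_j|\,(1+|z_i|+|z_i'|)^{D+2}\ {\sup}^{(i)}|\varphi^{(D+1)}|\Big]\prec r^{2qA-D/8},$$
by the product rule and (III) for $r^{-A}v$. There are at most $(N+1)^{V(\Delta)+1}$ pairs $(j,i)$. A large $D$, not depending on $r$, therefore makes the total remainder $\prec r^{-w_0}$. This proves the claim.

**Step 3: iteration.** Starting from the initial terms, apply Step 2 repeatedly. For a resulting term, let $n$ be the number of added slots and $V'$ the number of added vertices. Put $n'=n-kV'\ge0$. Stop expanding a term when it has no signal slot, or when $n\ge Bm_0/\gamma$.

Each move either increases $n$, or keeps $n$ fixed and removes two signal slots. So the procedure ends with a number of terms that does not depend on $r$.

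No move changes the number of noise slots in no edge, and no move increases the number of components. Every added vertex has at least $k$ slots. Hence every term satisfies
$$w(\Delta)=w_0+\frac{kV'+n'}4,\qquad V'\le V(\Delta)\le m_0+V',\qquad h(\Delta)\le2m_0+n'.\tag{9}$$

**Step 4: final terms with $n<Bm_0/\gamma$.** Such a term has no signal slots. Its original vertices still meet at least two blocks, so $V(\Delta)-t\le V'$. By (4), Lemma B.4 and (9),
$$|\mathcal T|\prec R^{V'}r^{-w(\Delta)}\le r^{-w_0+\delta V'/2}\le r^{-w_0+\gamma m_0}.$$
The last inequality uses $V'\le Bm_0/\gamma$ and $\delta\le\gamma^2/B$.

**Step 5: final terms with $n\ge Bm_0/\gamma$.** Lemma C.1, applied to $r^{-A}v$, gives
$$|\mathcal T|\prec r^{2qA}\rho(\Delta)\,r^{h(\Delta)/8-\kappa V(\Delta)}.$$
By (9) and $2q\le m_0$, this is at most $r^{-w_0+E}$, where
$$\begin{aligned}
E&=\Big(A+\frac k4+\frac\delta2+\gamma+\frac14\Big)m_0+\Big(\frac\delta2+k\gamma-\kappa\Big)V'+\Big(\gamma-\frac18\Big)n'\\
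&\le Bm_0-\frac\kappa2V'-\frac{n'}{16}\ \le\ Bm_0-2\gamma n\ \le\ 0.
\end{aligned}$$
Steps 4 and 5 together prove (7). ∎

## Appendix E. Proof of Theorem 1.1(a)

We show by induction on $\ell\le L$ that every node of depth at most $\ell$ satisfies (I), (II$_{\theta^\ell}$) and (III).

**Depth 0.** Functions of $\mathcal Y$ are $\prec1$ and have zero derivatives. An input coordinate $x_{ic}=\sum_aZ_{ia}U_{ac}$ has first derivatives $U_{ac}\prec r^{-1/2}$ in token $i$, and all its other derivatives vanish. The three properties follow.

**Inductive step.** Let $v$ have depth $\ell\ge1$. We proceed in five steps.

1. Lemmas B.1 and C.1 give $|\partial_\Gamma v|_1\prec\rho(\Gamma)r^{A+h/8-\theta^\ell V}$. Since $h\ge1$ and $B\ge A+1$, the node $v$ satisfies (II$_{\theta^\ell}$).
2. Lemma B.1 and $|\Pi|_2\le\prod_l|\partial_{\Gamma_l}u_l|_2$ show that $r^{-A}v$ satisfies (I).
3. By (III) for the empty diagram, the inputs of each gate remain $\prec1$ along each segment. So the proof of Lemma B.1 applies there. It shows that $r^{-A}v$ satisfies (III) for nonempty diagrams.
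4. Lemma D.1 now shows that $v$ satisfies (I).
5. To obtain (III) for $v$, Taylor-expand $\partial_{\Gamma,j}v$ in $Z_{i1}$ around $z_i$, with a remainder of order $D\ge8A$. Each coefficient is $\prec r^{-m/8}$, by (I) or, for the undifferentiated value, by $v\prec1$. The remainder is $\prec r^{A-(m+D)/8}\le r^{-m/8}$ by step 3. Since $|z_i'-z_i|\prec1$, (III) follows.

This completes the induction.

Apply (I) to the diagram consisting of one signal slot. It gives
$$\Big(\sum_j\langle\beta,\nabla_{x_j}f\rangle^2\Big)^{1/2}\prec r^{-1/4+\gamma}.$$
Since $\gamma\le1/32$, this proves (2).

For (3), let $\bar f$ be the average of $f$ over $z_0$, with $U$, $\mathcal Y$ and the other entries of $Z$ fixed. The Gaussian Poincaré inequality and (2) give $\mathbb E(f-\bar f)^2\le r^{-2/5}$. The variable $\bar f$ is independent of $(z_0,y_0)$, so $\mathbb E|\bar f-\xi|\ge\inf_c\mathbb E|c-\xi|$. The triangle inequality gives (3). ∎

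## Appendix F. Proofs of the upper bounds and the corollary

Let $M=\sum_j\psi_jx_jx_j^\top$, $\eta=\|M-\beta\beta^\top\|_{\rm op}$ and $\epsilon=(r^{k/2}/N)^{1/2}$.

**Lemma F.1.** *If $r^{k/2}\le N\le r^k$, then $\|\eta\|_q=O_q(\epsilon\log^Cr)$ for every $q\ge2$, where $C$ depends only on $k$.*

*Proof.* Condition on $\beta$. For a polynomial $Q$ of degree at most $k$, the expectation $\mathbb E[T(y)Q(z)]$ equals the coefficient of $z^k$ in $Q$. Write $x=z\beta+x^\perp$. Then $r^{p/2}s^p=(z^2+|x^\perp|^2-r)^p$ is monic of degree $2p$ in $z$. For even $k$, this gives $\mathbb EM=\beta\beta^\top$. For odd $k$, it gives $\mathbb E\pi=\beta$ and $\mathbb E[M\mid\pi]=\langle\pi,\beta\rangle\beta\beta^\top$.

We use the matrix Rosenthal inequality (Chen, Gittens and Tropp, 2012, Theorem A.1, after symmetrization). For independent centered symmetric $r\times r$ matrices $Y_j$, it states that
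$$\Big\|\,\big\|{\textstyle\sum_j}Y_j\big\|_{\rm op}\Big\|_q\le C_q\log r\,\Big(\big\|{\textstyle\sum_j}\mathbb EY_j^2\big\|_{\rm op}^{1/2}+\big\|\max_j\|Y_j\|_{\rm op}\big\|_q\Big).$$

Let $\lambda$ be either $T(y)s^p$, or $T(y)s^p\langle e,x\rangle$ with $e$ a fixed unit vector. Cauchy–Schwarz gives $\|\mathbb E\lambda^2|x|^2xx^\top\|_{\rm op}=O(r)$. Hypercontractivity gives $\|\max_j|\lambda_j||x_j|^2\|_q=\tilde O(r)$. Since $N\ge r$, the empirical mean of $\lambda xx^\top$ deviates from its expectation by $\tilde O(\sqrt{r/N})$ in $L^q$.

For even $k$, multiplying by $r^{p/2}$ gives the claim.

For odd $k$, the scalar Rosenthal inequality gives $\|\langle\pi-\beta,e\rangle\|_q=O(r^{-1/4}\epsilon)$ for every unit vector $e$. Thus $\langle\pi,\beta\rangle-1$ is $O(\epsilon)$ in $L^q$, and $|\pi|$ is $O(r^{1/4})$ in $L^q$. Given $\pi$, the fluctuation of $M$ is $\tilde O(r^{p/2}|\pi|\sqrt{r/N})$. This is $\tilde O(\epsilon)$ in $L^q$. ∎

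Expand the $K$-th power of $\beta\beta^\top+(M-\beta\beta^\top)$. Every product that contains $\beta\beta^\top$ has rank at most one. Therefore
$$\|M^K-\beta\beta^\top\|_*\le(1+\eta)^K-1+r\eta^K.\tag{10}$$

**Proof of Theorem 1.1(b).** Put $\delta'=3^{7-L}$, and use only $\lceil r^{k/2+\delta'}\rceil$ examples. The values $T(y_j)$ are depth-0 nodes. Three layers compute $s_j$, $\pi$ and $\psi_j$.

We then take matrix powers by linear attention, in the spirit of von Oswald et al. (2023) and Fu et al. (2024). Start from $a_i^{(0)}=x_i$ and set
$$a_i^{(t+1)}=\sum_{j\ge1}\psi_j\langle a_j^{(t)},a_i^{(t)}\rangle\,a_j^{(t)}.$$
By induction, $a_i^{(t)}=M^{(3^t-1)/2}x_i$. After $t=L-5$ such layers, one more layer computes
$$|a_0^{(t)}|^2=x_0^\top M^Kx_0,\qquad K=3^t-1.$$
The last layer applies $Q$.

Lemma F.1 gives $\eta\prec r^{-\delta'/2}$, and $K\delta'/2\ge4$. So the right side of (10) is $\prec r^{-\delta'/2}$. Since $x_0$ is independent of $(M,\beta)$, we get $|x_0^\top M^Kx_0-z_0^2|\prec r^{-\delta'/2}$. This proves the convergence.

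For $t\ge1$, store the coordinates of $a_i^{(t)}/\sqrt r$ as the nodes. Then every node is $\prec1$, every gate is a monomial of bounded degree, and the weights at each node have absolute sum at most $r^{k+2}$. ∎

**Proof of Theorem 1.1(c).** Each gradient step maps $u$ to $Mu$. For $C$ large, Lemma F.1 gives $\eta\le\log^{-2}r$ with probability tending to one. On this event, the right side of (10) tends to zero for $K=\lceil\log r\rceil$.

The initialization $u_0$ is an independent standard Gaussian vector, so $M^Ku_0=\langle\beta,u_0\rangle\beta+o_{\mathbb P}(1)$. Since $\langle\beta,u_0\rangle\sim\mathcal N(0,1)$, normalizing gives the claim. ∎

**Proof of Corollary 4.1.** We have $\mathbb E|y-c|=\mathbb E\max(|\sigma_*(z)-c|,\tau)$. This exceeds $\tau$ for every $c$, because $\sigma_*$ is unbounded. The minimum over $c$ is attained, so $\mathcal R_0>\tau$.

Suppose that $\sigma_*$ is not even. Then $\mathbb E[z\sigma_*(z)^n]\ne0$ for some $n$ (Lee et al., 2024, Proposition 6). For the least such $n$, we also have $\mathbb E[zy^n]\ne0$, so $k=1$. Take a bounded $T$ with $\mathbb E[T(y)z]=1$, and let $\pi=N^{-1}\sum_{j\ge1}T(y_j)x_j$. Then $\||\pi-\beta|\|_q=O_q(\sqrt{r/N})$. For $N=\lceil r\log r\rceil$, the depth-3 network $\sigma_*(\langle\pi,x_0\rangle)$ is moderate and has risk $\tau+o(1)$.

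Suppose that $\sigma_*$ is even. Then $\mathbb E[z\mid y]=0$ by symmetry. Large values of $|y|$ force large values of $|z|$, so $\mathbb E[z^2\mid y]$ is not constant. Hence $k=2$. The lower bound is (3) with $\xi=y_0$. For TTT, evenness gives
$$\mathbb E|\sigma_*(\langle\hat u,x_0\rangle)-\sigma_*(z_0)|\le C\,\mathbb E\min_\pm|\hat u\pm\beta|,$$
which tends to zero by Theorem 1.1(c). ∎
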